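# Sampling Selected Coordinates from Function Values for Less than the Cost of One Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order samplers replace each gradient of the potential by about $d$ function evaluations. We ask whether this price must be paid when only $s$ of the $d$ coordinates are wanted and the rest have to be integrated out. For centered Gaussian targets with an unknown dense precision matrix it need not be, and we determine the exact price. Let $\kappa$ be the condition number and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every integer $k\ge1$ and every relative Wasserstein accuracy strictly between $\rho^{k+2}$ and $\rho^{k+1}$, the oracle complexity is $\Theta(s^{1/k}d^{1-1/k})$, for all $s$ up to a constant fraction of $d$. The algorithm iterates the usual Gaussian gradient estimator with a batch much smaller than $d$, and it tolerates noisy evaluations. The lower bound holds even for exact, adaptive linear measurements of the precision matrix. We also show that for even, smooth, strongly convex potentials in general, $o(d)$ evaluations are no better than none.

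## 1 Introduction

Sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ using only values of $f$ is a classical task. Roy, Shen, Balasubramanian and Ghadimi [RSBG19] studied it by inserting random finite-difference gradient estimates into discretized Langevin diffusions. Their complexity bounds have since been sharpened [LS26], and for smooth strongly log-concave targets $\tilde O(\kappa d)$ evaluations are now known to give a sample to high accuracy [ALPW24, CCDR26]. All of these bounds are at least $d$, the cost of one finite-difference gradient.

Section 5 of [RSBG19] contains an exception. If $f$ depends on only $s$ coordinates, one can select them and sample only those, at a cost polylogarithmic in $d$. A potential that ignores some coordinates, however, does not define a density on $\mathbb R^d$. In a proper model the unselected coordinates remain as nuisance parameters, and they interact with the selected ones. This suggests the question studied here:

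> *Can the marginal law of $s$ given coordinates be sampled with fewer evaluations than a single gradient requires?*

There are two reasons to ask.

- **Nuisance parameters.** Inference often concerns a few parameters of a large model. Freezing the others at the mode gives a conditional law, which can be much narrower than the marginal. In the Gaussian case this is the difference between $1/A_{11}$ and $(A^{-1})_{11}$, where $A$ is the precision matrix.
- **The price of zeroth-order access.** It is natural to pay a factor $d$ when the output has $d$ coordinates. When the output is one number, it is not clear that the factor is needed.

### 1.1 Preliminaries

**Assumption 1.1.** The potential $f$ is $m$-strongly convex, has an $M$-Lipschitz gradient, and is minimized at the origin. The constants $m<M$ are known.

**Assumption 1.2.** A call to the oracle at $x$ returns $F(x)$, with mean $f(x)$ and variance at most $\sigma^2$. Every call uses fresh randomness.

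Assumption 1.2 covers exact evaluations and the one-point noise model of [RSBG19]. We write
$$\kappa=\frac Mm,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
and rescale $x$ so that $M=1$.

Let $S=\{1,\dots,s\}$. Let $\pi_S$ be the law of $x_S$ under $\pi$, and let $\Sigma$ be its covariance. A random vector with law $\varpi$ is an *$\epsilon$-approximate marginal sample* if
$$W_2(\varpi,\pi_S)\le\epsilon\sqrt{\operatorname{tr}\Sigma}.\tag{1}$$
The *oracle complexity* of a class of potentials is the least $n$ for which some randomized adaptive algorithm, making at most $n$ calls, achieves (1) on the whole class. Our main result concerns the following class.

**Assumption 1.3.** The potential is $f(x)=\frac12x^\top Ax$, where $A$ is an unknown symmetric matrix with $mI\preceq A\preceq MI$.

No sparsity is assumed. Under Assumption 1.3, $\pi_S=N(0,\Sigma)$ with $\Sigma=(A^{-1})_{SS}$.

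### 1.2 The Small-batch Methodology

We use the central-difference form of the Gaussian gradient estimator [NS17, RSBG19],
$$g_{\nu,b}(x)=\frac1b\sum_{l=1}^b\frac{F(x+\nu u_l)-F(x-\nu u_l)}{2\nu}\,u_l,\qquad u_l\overset{\text{i.i.d.}}\sim N(0,I_d).\tag{2}$$
Under Assumption 1.3 it is unbiased for $Ax$. For $b\ll d$ it is almost entirely error: applying it $k$ times in succession produces a squared error of order $(d/b)^k$. This error is spread evenly over all directions, so only a fraction $s/d$ of it falls on the selected coordinates. Those coordinates stay accurate as long as $(s/d)(d/b)^k$ is small, that is, for $b\gg s^{1/k}d^{1-1/k}$. Most of our work goes into showing that no adaptive method does better.

The standard way to compute entries of $A^{-1}$ is polynomial approximation with matrix-vector products [GM10]. Lower bounds for Gaussian sampling in that model appear in [CDLLN23, ZS26a]. Low-dimensional marginals of Langevin Monte Carlo can be much more accurate than the full law [CCNW24]. These methods use full gradients, each of which costs order $d$ function values. Sublinear algorithms for one coordinate of a linear system [AKP19] assume sparse access to the matrix. Queries of the form $u^\top Av$ were studied for other problems in [RWZ20, NSW22]. We know of no earlier $o(d)$ bound for our problem.

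Several ideas that we use come from other settings.

- Kong and Valiant [KV18] combine a polynomial approximation of the inverse with unbiased estimates of monomials, to estimate explained variance in regression from $o(d)$ samples.
- The exponent $1-1/k$ is familiar from the $k$-fold Forrelation problem [AA15]. Our algorithm resembles the subsampling algorithm of [BGGS21].
- Our lower bound follows the plan of Bansal and Sinha [BS21], which is to interpolate, integrate by parts, and bound a high derivative of the acceptance probability. They use Fourier bounds for decision trees [SSW21] in the last step. We need a replacement for adaptive measurements in arbitrary directions, which is Lemma B.4.
- Hard instances built from polynomial approximation duality appear in [CDLLN23, MS24]. Hiding planted vectors behind a Wigner matrix appears in [SER18].

### 1.3 Our Contributions

1. In Section 2.1 we give a sampler for Gaussian marginals that uses $O(s^{1/k}d^{1-1/k})$ noisy evaluations whenever $\epsilon>\rho^{k+2}$. For fixed $s$, $\kappa$ and $\epsilon$, this is polynomially less than one gradient.
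2. In Section 2.2 we prove the matching lower bound whenever $\epsilon<\rho^{k+1}$. This determines the exponents of $s$ and $d$, and the exact accuracies at which they jump, with no logarithmic loss.
3. In Section 3 we show that for general even potentials, any improvement on the accuracy available with no evaluations costs $\Omega(d)$.

The proofs are in the supplementary material.

## 2 Oracle Complexity Results for Gaussian Targets

### 2.1 Zeroth-Order Marginal Sampler

Let $T_j$ be the Chebyshev polynomial of degree $j$. Define $p_j$ by
$$x\,p_j(x)=1+\rho^{2j+2}-2\rho^{j+1}\,T_{j+1}\!\left(\frac{M+m-2x}{M-m}\right).\tag{3}$$
The right side vanishes at $x=0$, because $T_{j+1}\big(\frac{\kappa+1}{\kappa-1}\big)=\frac12(\rho^{j+1}+\rho^{-j-1})$. Hence $p_j$ is a polynomial of degree $j$, and
$$(1-\rho^{j+1})^2\le x\,p_j(x)\le(1+\rho^{j+1})^2\qquad\text{on }[m,M].\tag{4}$$
Fix $k\ge1$, write $p_{k+1}(x)=\sum_{j=0}^{k+1}a_jx^j$, and let $P=p_{k+1}(A)_{SS}$. The sampler aims at $N(0,P)$.

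For $z\ne0$ put $\bar z=z/\|z\|$. We use two unbiased estimators, both set to zero at $z=0$. The first estimates $Az$:
$$\hat A(z)=\frac{\|z\|}{\nu\sqrt d}\;g_{\nu,b}\big(\nu\sqrt d\,\bar z\big).$$
The second, $\hat A_S(z)\in\mathbb R^s$, estimates $(Az)_S$. Its $i$th entry is the average of $\lceil b/d\rceil$ independent copies of
$$\frac{\|z\|}{2\nu^2d}\Big[F\big(\nu\sqrt d(\bar z+e_i)\big)-F\big(\nu\sqrt d(\bar z-e_i)\big)\Big].$$
Given $w\in\mathbb R^s$, we estimate $Pw$ by
$$z_0=(w,0),\qquad z_j=\hat A(z_{j-1})\quad(1\le j\le k),\qquad \hat P(w)=a_0w+\hat A_S\Big(\sum_{j=0}^ka_{j+1}z_j\Big).\tag{5}$$
Finally, let $h(t)=\sum_{l=0}^Lh_lt^l$ be a polynomial approximation of $\sqrt t$. The Zeroth-Order Marginal Sampler (ZO-MS) computes
$$w_0\sim N(0,I_s),\qquad w_l=\hat P(w_{l-1})\quad(1\le l\le L),\qquad X=\sum_{l=0}^Lh_lw_l,\tag{6}$$
with fresh randomness in every call.

**Theorem 2.1.** *Let Assumptions 1.2 and 1.3 hold, and let $k\ge1$, $\epsilon>\rho^{k+2}$ and $1\le s\le d$. There are a polynomial $h$ and a constant $K$, depending only on $\kappa,k,\epsilon$, such that with*
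$$b=\big\lceil Ks^{1/k}d^{1-1/k}\big\rceil,\qquad \nu=\max\big\{1,(\sigma^2/d)^{1/4}\big\},$$
*the output of ZO-MS is an $\epsilon$-approximate marginal sample. The number of oracle calls is*
$$O\big(s^{1/k}d^{1-1/k}\big),$$
*with a constant depending only on $\kappa,k,\epsilon$.*

**Remark 1.** If $\sigma^2\le d$ then $\nu=1$, and the query points have norm of order $\sqrt d$, like a typical draw from $\pi$. Noise of variance up to $d$ is therefore tolerated without querying far into the tails.

**Remark 2.** For one coordinate there is also a bound with an absolute constant. Let $s=1$, $\sigma=0$, $\epsilon\le1/2$ and $k=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$. Then $O(k\,d^{1-1/k})$ evaluations suffice, uniformly in $\kappa$, $\epsilon$ and $d$ (see Section B.1). Chebyshev or Lanczos iteration with finite-difference gradients uses order $kd$.

### 2.2 A Matching Lower Bound

A *linear measurement* of $A$ returns $\operatorname{tr}(QA)$ exactly, for a symmetric matrix $Q$ chosen by the algorithm. An exact function value is the case $Q=xx^\top/2$.

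**Theorem 2.2.** *Let $k\ge1$ and $0<\epsilon<\rho^{k+1}$. There is $c=c(\kappa,k,\epsilon)>0$ such that the following holds for $1\le s\le cd$. Every randomized adaptive algorithm that returns an $\epsilon$-approximate marginal sample for all potentials satisfying Assumption 1.3 needs at least*
$$c\,s^{1/k}d^{1-1/k}$$
*linear measurements. Hence, for $\rho^{k+2}<\epsilon<\rho^{k+1}$ and $s\le cd$, the oracle complexity is $\Theta(s^{1/k}d^{1-1/k})$.*

**Remark 3.** The complexity is a staircase in the accuracy. Its first steps are as follows.

| Accuracy | Oracle complexity |
|---|---|
| $\rho^3<\epsilon<\rho^2$ | $\Theta(s)$ |
| $\rho^4<\epsilon<\rho^3$ | $\Theta(s^{1/2}d^{1/2})$ |
| $\rho^5<\epsilon<\rho^4$ | $\Theta(s^{1/3}d^{2/3})$ |

For $\kappa=4$, one coordinate costs $\Theta(1)$ evaluations at 5% accuracy, $\Theta(\sqrt d)$ at 2%, and $\Theta(d^{2/3})$ at 1%. A cost polylogarithmic in $d$, as obtained under exact sparsity in [RSBG19], is possible above the threshold $\rho^3$ and impossible below it.

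The same staircase governs the computation of a standard error.

**Corollary 2.3.** *Let Assumptions 1.2 and 1.3 hold, and fix $k\ge1$ and $\rho^{k+2}<\epsilon<\rho^{k+1}$. Estimating $\sqrt{(A^{-1})_{11}}$ within a factor $1\pm\epsilon$, with probability $2/3$, takes $\Theta(d^{1-1/k})$ evaluations as $d\to\infty$.*

## 3 Oracle Complexity Results beyond Gaussian Targets

ZO-MS never needs a point that is typical for $\pi$. It evaluates $f$ elsewhere and extrapolates, using the fact that $f$ is quadratic. Without this structure the saving disappears, even when symmetry reveals the mean.

**Theorem 3.1.** *Let $0<\epsilon<\rho$. There is $c=c(\kappa,\epsilon)>0$ such that the following holds for $1\le s\le cd$. Every algorithm that returns an $\epsilon$-approximate marginal sample for all even potentials satisfying Assumption 1.1 needs at least $cd$ exact evaluations. This remains true if $\pi$ is promised to lie within total variation distance $e^{-cd}$ of a centered Gaussian.*

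**Remark 4.** Accuracy $\rho$ needs no evaluations. The marginal $\pi_S$ inherits both curvature bounds. By Caffarelli's contraction theorem [Caf00], the Brenier map from $N(0,I_s)$ to $\pi_S$ has Jacobian between $M^{-1/2}I$ and $m^{-1/2}I$, and for even $f$ it is odd. It follows that $2w_0/(\sqrt m+\sqrt M)$, with $w_0\sim N(0,I_s)$, satisfies (1) with $\epsilon=\rho$. In the other direction, a full sample costs $\tilde O(\kappa d)$ exact evaluations [CCDR26], so Theorem 3.1 is sharp up to logarithms.

**Remark 5.** The proof alters the potential only near the typical set of a randomly perturbed Gaussian. Gates of this kind are used for gradient lower bounds in [ZS26b, ZW26]. For function values a single gate is enough.

## 4 Discussion

We have determined how many function values it takes to integrate out the unselected coordinates of a centered Gaussian, and shown that the saving does not extend to all smooth strongly log-concave targets. Three questions remain.

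- At a threshold $\epsilon=\rho^j$, our results place the complexity between the two neighboring steps but do not identify it.
- The lower bound treats $\kappa$ and $\epsilon$ as fixed. A version with explicit constants would describe the range in which $k$ grows with $d$.
- We assumed that the mode is known. It would be useful to know how the complexity grows with the distance from the mode to a known point.

---

# Supplementary Material

## A Notations

We keep the normalization $M=1$, so that $I\preceq\Sigma\preceq\kappa I$ for Gaussian targets. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_2}=(\mathbf E\|X\|^2)^{1/2}$. Constants $C$ depend only on $\kappa,k,\epsilon$ and may change from line to line. They never depend on the small parameter $\eta$ used below.

Real symmetric matrices carry the inner product $\langle Q,A\rangle=\operatorname{tr}(QA)$, and $G$ denotes a standard Gaussian element of this space. We use two standard bounds [DS01], each valid with probability at least $1-2e^{-t^2/2}$:

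- In dimension $d$, $\|G\|\le\sqrt{2d}+t$.
- For $p\ge q$, the singular values of a $p\times q$ matrix with i.i.d. $N(0,1)$ entries lie within $\sqrt q+t$ of $\sqrt p$.

Given $\eta>0$, fix $R=R(\eta,\kappa)\ge\sqrt\kappa$ so large that the functional
$$\ell(\mu)=\Big(\int\min(t^2,R^2)\,d\mu(t)\Big)^{1/2}$$
satisfies $|\ell(N(0,v))-\sqrt v|\le\eta$ for all $v\le\kappa$. The map $t\mapsto\min(|t|,R)$ is 1-Lipschitz. So for laws $\varpi,\varpi'$ on $\mathbb R^s$, with coordinate marginals $\varpi_i,\varpi_i'$,
$$\sum_{i=1}^s\big(\ell(\varpi_i)-\ell(\varpi_i')\big)^2\le W_2(\varpi,\varpi')^2.\tag{7}$$

## B Proofs for Section 2

### B.1 Proofs for Oracle Complexity of ZO-MS

**Lemma B.1.** *If $\nu^4\ge\sigma^2/d$, then $\|\hat P(w)-Pw\|_{L_2}\le\delta\|w\|$ for every $w\in\mathbb R^s$, where*
$$\delta^2=4\cdot36^{k+2}(3k+2)\,\frac sb\Big(1+\frac{3d}b\Big)^{k-1}.$$

**Proof.** Let $\|a\|_1=\sum_j|a_j|$. The Chebyshev term in (3) has only positive roots in $x$, so its coefficients alternate in sign. Evaluating it at $x=-1$, and using $T_j(t)\le(2t)^j$ for $t\ge1$ and $\rho=(1-m)/(1+\sqrt m)^2$, gives
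$$\|a\|_1\le2\rho^{k+2}\,T_{k+2}\Big(\frac{3+m}{1-m}\Big)\le2\Big(\frac{2(3+m)}{(1+\sqrt m)^2}\Big)^{k+2}\le2\cdot6^{k+2}.$$

Each summand of $\hat A(z)$ has the form $(u^\top Az+\xi)u$. Given $u$, the noise $\xi$ has mean zero and variance at most $\sigma^2\|z\|^2/(2\nu^4d)\le\|z\|^2/2$. The covariance of $(u^\top v)u$ is $\|v\|^2I+vv^\top$. Hence the errors $\Delta_j=z_j-Az_{j-1}$ are martingale differences with
$$\operatorname{Cov}(\Delta_j\mid\text{past})\preceq\frac3b\|z_{j-1}\|^2I,\qquad\text{and so}\qquad \mathbf E\|z_j\|^2\le\Big(1+\frac{3d}b\Big)^j\|w\|^2.$$

Since $z_j=A^jz_0+\sum_{i\le j}A^{j-i}\Delta_i$, we have
$$\hat P(w)-Pw=\sum_{i=1}^kB_i\Delta_i+\Delta'.$$
Here $B_i$ consists of the first $s$ rows of $\sum_{j=i}^ka_{j+1}A^{j-i+1}$, and $\Delta'$ is the error of $\hat A_S$. These terms are orthogonal in $L_2$. As $\|B_i\|_F^2\le s\|a\|_1^2$,
$$\mathbf E\|B_i\Delta_i\|^2\le\|a\|_1^2\,\frac{3s}b\Big(1+\frac{3d}b\Big)^{k-1}\|w\|^2.$$
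Each entry of $\hat A_S(z)$ has variance at most $\|z\|^2/(2d\lceil b/d\rceil)$. Therefore
$$\mathbf E\|\Delta'\|^2\le\frac{s\|a\|_1^2}{2\max(b,d)}\Big(1+\frac{3d}b\Big)^k\|w\|^2\le\|a\|_1^2\,\frac{2s}b\Big(1+\frac{3d}b\Big)^{k-1}\|w\|^2.$$
Summing these bounds proves the lemma. ∎

**Proof of Theorem 2.1.** Put $\epsilon_0=\rho^{k+2}$. By (4), $(1-\epsilon_0)^2\Sigma\preceq P\preceq(1+\epsilon_0)^2\Sigma$. Thus $V=(\Sigma^{-1/2}P\Sigma^{-1/2})^{1/2}$ satisfies $\|V-I\|\le\epsilon_0$. Coupling $\Sigma^{1/2}Vw_0$ with $\Sigma^{1/2}w_0$ gives
$$W_2\big(N(0,P),\pi_S\big)\le\|\Sigma^{1/2}(V-I)\|_F\le\epsilon_0\sqrt{\operatorname{tr}\Sigma}.$$

Choose $h$ with $|h(t)-\sqrt t|\le(\epsilon-\epsilon_0)/2$ on $[0,4\kappa]$, an interval that contains the spectrum of $P$. If $\delta\le1$, Lemma B.1 and induction give
$$\|w_l\|_{L_2}\le(5\kappa)^l\sqrt s,\qquad \|w_l-P^lw_0\|_{L_2}\le l(5\kappa)^{l-1}\delta\sqrt s.$$
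Consequently,
$$\|X-P^{1/2}w_0\|_{L_2}\le\Big(\frac{\epsilon-\epsilon_0}2+C\delta\Big)\sqrt s.$$

Let $t=(d/s)^{1/k}\ge1$. For $K\ge1$ we have $s/b\le t^{1-k}/K$ and $1+3d/b\le4t$, so $\delta^2\le C/K$. Since $s\le\operatorname{tr}\Sigma$, a large enough $K$ gives (1). The number of calls is $L(2kb+2s\lceil b/d\rceil)=O(b)$. ∎

**Proof of Remark 2.** We have $\rho\le e^{-2/\sqrt\kappa}$, so $\rho^{k+2}\le\epsilon^2\le\epsilon/2$. Let $b=\lceil Kd^{1-1/k}\rceil$, with $K$ a large absolute constant.

If $b>d$, compute $P$ exactly by coordinate differences, using $2(k+1)d=O(kd^{1-1/k})$ evaluations, and output $\sqrt P\,w_0$.

If $b\le d$, Lemma B.1 gives $\delta^2\le(C_1/K)^k$ with $C_1$ absolute, so we can arrange $\delta\le(4e)^{-k}\le\epsilon/4$. Put $\hat\tau=\max(\hat P(1),0)^{1/2}$. Then $\|\hat\tau-\sqrt P\|_{L_2}\le\delta/\sqrt P\le\epsilon/3$, and $\hat\tau w_0$ satisfies (1). ∎

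### B.2 Proofs for the Lower Bound

Fix $m<m'<M'<M$ so that the value $\rho'$ corresponding to $M'/m'$ satisfies
$$\epsilon_0:=(\rho')^{k+1}>\epsilon.$$
We first construct a path of small matrices along which $k$ moments stay fixed while the variance of the first coordinate changes.

**Lemma B.2.** *There are $r\ge1$, a number $\alpha$, a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and a smooth path $\beta:[0,1]\to\mathbb R^r$ such that*
$$J(\theta)=m'I+\begin{pmatrix}\alpha&\beta(\theta)^\top\\ \beta(\theta)&\Lambda\end{pmatrix}$$
*has the following properties.*

1. *$m'I\preceq J(\theta)\preceq M'I$ for all $\theta$.*
2. *$\sum_l\dot\beta_l(\theta)\beta_l(\theta)\lambda_l^j=0$ for all $\theta$ and $0\le j\le k-2$.*
3. *Let $v(\theta)$ be the top left entry of $J(\theta)^{-1}$, and put $\tau_0=\sqrt{v(0)}$ and $\tau_1=\sqrt{v(1)}$. Then $\tau_0-\tau_1=\epsilon_0(\tau_0+\tau_1)$.*

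**Proof.** Let $p$ be the polynomial $p_k$ of (3) for the interval $[m',M']$. There are points $x_0<\dots<x_{k+1}$ in this interval at which the Chebyshev term alternates, so that $x_jp(x_j)=(1-(-1)^j\epsilon_0)^2$.

Put $\omega_j=\prod_{i\ne j}|x_j-x_i|^{-1}$. A divided difference of order $k+1$ annihilates polynomials $q$ of degree at most $k$, so $\sum_j(-1)^j\omega_jq(x_j)=0$ for these $q$. Normalize the weights with even indices and with odd indices to obtain probability measures $\mu_0$ and $\mu_1$. They have the same moments up to order $k$. Integrating $p$ gives
$$(1-\epsilon_0)^2\int x^{-1}d\mu_0=(1+\epsilon_0)^2\int x^{-1}d\mu_1.\tag{8}$$

For $\iota=0,1$, let $J_\iota$ be the matrix of multiplication by $x$ on $L_2(\mu_\iota)$, in an orthonormal basis that starts with the constant function. Choose the rest of the basis so that
$$J_\iota-m'I=\begin{pmatrix}\alpha_\iota&\beta^{(\iota)\top}\\ \beta^{(\iota)}&\Lambda_\iota\end{pmatrix}$$
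with $\Lambda_\iota$ diagonal and possibly empty. For large $z$, the Schur complement formula gives
$$\Big(\int\frac{d\mu_\iota(x)}{z-(x-m')}\Big)^{-1}=z-\alpha_\iota-\sum_{j\ge0}\frac{\beta^{(\iota)\top}\Lambda_\iota^j\beta^{(\iota)}}{z^{j+1}}.$$
The two integrals differ by $O(z^{-k-2})$, so their reciprocals differ by $O(z^{-k})$. Hence $\alpha_0=\alpha_1=:\alpha$, and $\beta^{(\iota)\top}\Lambda_\iota^j\beta^{(\iota)}$ does not depend on $\iota$ for $j\le k-2$.

Set $\Lambda=\Lambda_0\oplus\Lambda_1$ and $\beta(\theta)=\big(\cos\frac{\pi\theta}2\,\beta^{(0)},\ \sin\frac{\pi\theta}2\,\beta^{(1)}\big)$. Then $J(\theta)$ is the compression of $J_0\oplus J_1$ by the isometry
$$(t,y_0,y_1)\mapsto\big(t\cos\tfrac{\pi\theta}2,\ y_0,\ t\sin\tfrac{\pi\theta}2,\ y_1\big),$$
which proves property 1. For $j\le k-2$ the quantity $\beta(\theta)^\top\Lambda^j\beta(\theta)$ is constant, which proves property 2. Finally $v(\iota)=\int x^{-1}d\mu_\iota$, so property 3 follows from (8). ∎

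Now fix an algorithm that makes at most $n\le d$ linear measurements. We extend it arbitrarily to all symmetric inputs and let it make exactly $n$. By Gram–Schmidt we may assume that its measurements $Q_1,\dots,Q_n$ are orthonormal, replacing a redundant measurement by any new direction. Each $Q_t$ is a function of the random seed and the earlier answers.

Fix $\gamma>0$. For a symmetric matrix $Y$, let $\mathbf E_Y$ denote expectation when the input is $Y+\gamma G$. The matrix $Q_t$ is determined by the past and is orthogonal to the earlier measurements. So the variables $g_t=\langle Q_t,G\rangle$ are i.i.d. $N(0,1)$ and independent of the seed. Introduce further independent $N(0,1)$ variables $\tilde g_t$, and define
$$\zeta_t=g_t+\sqrt{-1}\,\tilde g_t,\qquad Z_t=\sum_{l\le t}\zeta_lQ_l,\qquad Z=Z_n.$$
Then $\|Z_t\|_F^2=\sum_{l\le t}|\zeta_l|^2$ has the $\chi^2_{2t}$ law.

For a function $\Phi$ of a symmetric matrix, let $D_{uv}\Phi$ be its derivative in the direction $(e_ue_v^\top+e_ve_u^\top)/2$. The operators $D_{uv}$ commute and form a symmetric matrix $D$. We write $D^j$ for its *matrix power*, so $D^j\Phi$ is a $d\times d$ matrix.

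**Lemma B.3.** *Let $\phi$ be a bounded function of the output and let $\Phi(Y)=\mathbf E_Y\phi$. Then $\Phi$ is smooth, each of its derivatives is bounded, and*
$$D^j\Phi(Y)=\gamma^{-j}\,\mathbf E_Y[\phi\,Z^j].$$

**Proof.** Let $\varphi$ be the standard normal density. Given the seed, the answers $o_1,\dots,o_n$ have density $\prod_t\gamma^{-1}\varphi\big((o_t-\langle Q_t,Y\rangle)/\gamma\big)$. Here $Q_t$ is the same function of the earlier answers for every $Y$. The likelihood ratio of $Y+H$ to $Y$ is therefore
$$\exp\sum_t\Big(\frac{g_t\langle Q_t,H\rangle}\gamma-\frac{\langle Q_t,H\rangle^2}{2\gamma^2}\Big)=\mathbf E_{\tilde g}\,e^{\operatorname{tr}(ZH)/\gamma}.$$
Thus $\Phi(Y+H)=\mathbf E_Y[\phi\,e^{\operatorname{tr}(ZH)/\gamma}]$. We may differentiate at $H=0$, because $\|Z\|_F$ has Gaussian tails and a law that does not depend on $Y$. ∎

The next lemma is the main estimate. Bounding its left side through $\|Z\|_F$ alone would give order $n^{k+1}$. The saving of one factor $n$ is what makes the exponent sharp.

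**Lemma B.4.** *Let $y_1,\dots,y_s\in\mathbb R^d$ be fixed vectors with $\sum_iy_iy_i^\top\preceq B^2I$. For every $Y$ and every $k\ge1$,*
$$\mathbf E_Y\sum_{i=1}^s\big|e_i^\top Z^{k+1}y_i\big|^2\le C_kB^2n^k.$$

**Proof.** Let $\mathcal F_t$ be generated by the seed and $\zeta_1,\dots,\zeta_t$. Then $Q_t$ is $\mathcal F_{t-1}$-measurable and $\zeta_t$ is independent of $\mathcal F_{t-1}$. Moreover,
$$\mathbf E\,\zeta_t^a\bar\zeta_t^{a'}=2^aa!\,\mathbf 1\{a=a'\}.$$
In particular $\mathbf E\zeta_t^a=0$ for $a\ge1$, so every polynomial in the entries of $Z_t$ is a martingale.

Write
$$Z_t^{k+1}-Z_{t-1}^{k+1}=\sum_{a=1}^{k+1}\zeta_t^aV_{t,a},$$
where $V_{t,a}$ is the sum of the $\binom{k+1}a$ words with $a$ letters $Q_t$ and $k+1-a$ letters $Z_{t-1}$. By orthogonality, the quantity to be bounded equals
$$\sum_{a=1}^{k+1}2^aa!\sum_{t=1}^n\sum_{i=1}^s\mathbf E_Y\big|e_i^\top V_{t,a}y_i\big|^2.$$

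*Terms with $a\ge2$.* We have
$$\sum_i|e_i^\top V_{t,a}y_i|^2\le B^2\|V_{t,a}\|_F^2\le C_kB^2\|Z_{t-1}\|_F^{2(k+1-a)}.$$
The expectation is at most $C_kB^2n^{k-1}$, and summing over $t$ gives $C_kB^2n^k$.

*Terms with $a=1$.* Define the matrix martingales
$$N_{i,t}=\sum_{j=0}^kZ_t^{k-j}\,y_ie_i^\top Z_t^j.$$
Since $Q_t$ is $\mathcal F_{t-1}$-measurable,
$$e_i^\top V_{t,1}y_i=\operatorname{tr}(Q_tN_{i,t-1})=\mathbf E_Y\big[\operatorname{tr}(Q_tN_{i,n})\mid\mathcal F_{t-1}\big].$$
Jensen's inequality, followed by Bessel's inequality for the orthonormal family $(Q_t)$, gives
$$\sum_t\mathbf E_Y|e_i^\top V_{t,1}y_i|^2\le\mathbf E_Y\sum_t|\operatorname{tr}(Q_tN_{i,n})|^2\le\mathbf E_Y\|N_{i,n}\|_F^2.$$
It remains to sum over $i$. For each $0\le j\le k$,
$$\sum_i\|Z^{k-j}y_i\|^2\,\|Z^je_i\|^2\le B^2\|Z\|_F^{2k}.$$
For $j\ge1$ this follows from $\|y_i\|\le B$ and $\sum_i\|Z^je_i\|^2\le\|Z\|_F^{2j}$. For $j=0$ it follows from $\sum_i\|Z^ky_i\|^2\le B^2\|Z^k\|_F^2$. Hence
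$$\sum_i\mathbf E_Y\|N_{i,n}\|_F^2\le(k+1)^2B^2\,\mathbf E\|Z\|_F^{2k}\le C_kB^2n^k.\qquad∎$$

We now define the random instance. Let $\eta\in(0,1/4)$ be a small constant, and put
$$\chi_0=\frac{\tau_1}{\tau_0+\tau_1},\qquad \chi_1=\frac{\tau_0}{\tau_0+\tau_1}.$$
Draw the following independently:

- labels $\theta_1,\dots,\theta_s$ with law $(1-\eta)(\chi_0\delta_0+\chi_1\delta_1)+\eta\,\mathrm{Unif}[0,1]$;
- vectors $q_{il}\sim N(0,I_d/d)$, for $i\le s$ and $l\le r$;
- the matrix $G$.

Let $U_i=[e_i,q_{i1},\dots,q_{ir}]$ and $U=[U_1,\dots,U_s]$, and set
$$Y=m'I+\sum_{i=1}^sU_i\big(J(\theta_i)-m'I\big)U_i^\top,\qquad A=Y+\gamma G,\qquad\gamma=\frac\eta{\sqrt d}.\tag{9}$$

**Lemma B.5.** *For any functions $\phi_1,\dots,\phi_s$ of the output with values in $[0,1]$,*
$$\frac1s\sum_{i=1}^s\Big|\mathbf E[\phi_i\mid\theta_i=1]-\mathbf E[\phi_i\mid\theta_i=0]\Big|\le\frac C{\eta^{k+2}}\Big(\frac{n^k}{s\,d^{k-1}}\Big)^{1/2}.$$

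**Proof.** Fix $i$ and set $\theta_i=\theta$. Abbreviate $e=e_i$, $q_l=q_{il}$ and $\Phi(Y)=\mathbf E_Y\phi_i$. The $i$th summand of $Y$ is
$$\alpha ee^\top+\sum_l\beta_l(eq_l^\top+q_le^\top)+\sum_l\lambda_lq_lq_l^\top.$$
Hence
$$\frac d{d\theta}\mathbf E\,\Phi(Y)=2\sum_l\dot\beta_l\,\mathbf E\big[e^\top(D\Phi)\,q_l\big].\tag{10}$$

The derivative of $Y$ with respect to the $u$th coordinate of $q_l$ is $e_u\psi_l^\top+\psi_le_u^\top$, where $\psi_l=\beta_le+\lambda_lq_l$. Gaussian integration by parts in $q_l$ therefore gives, for every $j\ge1$,
$$\mathbf E\big[e^\top(D^j\Phi)\,q_l\big]=\frac2d\,\mathbf E\big[e^\top(D^{j+1}\Phi)(\beta_le+\lambda_lq_l)\big].$$
Applying this identity $k$ times,
$$\mathbf E\big[e^\top(D\Phi)q_l\big]=\sum_{j=1}^{k-1}\Big(\frac2d\Big)^j\beta_l\lambda_l^{j-1}\,\mathbf E\big[e^\top(D^{j+1}\Phi)e\big]+\Big(\frac2d\Big)^k\lambda_l^{k-1}\,\mathbf E\big[e^\top(D^{k+1}\Phi)\psi_l\big].$$
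When this is substituted into (10), the sum over $j$ vanishes by property 2 of Lemma B.2. Define
$$y_i=\sum_l\dot\beta_l(\theta_i)\,\lambda_l^{k-1}\big(\beta_l(\theta_i)e_i+\lambda_lq_{il}\big).$$
By Lemma B.3,
$$\Big|\frac d{d\theta}\mathbf E[\phi_i\mid\theta_i=\theta]\Big|\le\frac{2^{k+1}}{d^k\gamma^{k+1}}\;\mathbf E\Big[|e_i^\top Z^{k+1}y_i|\ \Big|\ \theta_i=\theta\Big].$$

Integrate over $\theta\in[0,1]$. The law of $\theta_i$ dominates $\eta$ times Lebesgue measure, so the integral of the conditional expectation on the right is at most $\eta^{-1}\mathbf E|e_i^\top Z^{k+1}y_i|$. This expectation is taken under the same law (9) for every $i$, so we can sum over $i$ inside it.

Condition on the labels and on $U$. Then $Y$ and the $y_i$ are fixed. Each $y_i$ equals $U_i$ times a vector of norm at most $C$, so $\sum_iy_iy_i^\top\preceq C^2\|U\|^2I$. Lemma B.4, the Cauchy–Schwarz inequality and $\mathbf E\|U\|\le C$ give
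$$\mathbf E\sum_i|e_i^\top Z^{k+1}y_i|\le C\sqrt{s\,n^k}.$$
Dividing by $s$ and substituting $\gamma=\eta/\sqrt d$ proves the lemma. ∎

**Proof of Theorem 2.2.** Suppose that an algorithm with $n\le c\,s^{1/k}d^{1-1/k}$ measurements achieves (1), and run it on (9). We choose $\eta$ first and $c$ afterwards. Note that $1\le s\le cd$ forces $d\ge1/c$.

*Step 1: the instance lies in the class.* Let
$$\mathcal E=\big\{\|U^\top U-I\|\le\eta,\ \ \|G\|\le2\sqrt d\big\}.$$
This event is independent of the labels. By the bounds in Section A, $\Pr(\mathcal E^c)\le\eta^2/R^2$ when $c$ is small.

On $\mathcal E$, project the vectors $q_{il}$ orthogonally to $e_1,\dots,e_s$, and replace the resulting matrix by its polar factor. These two operations move $U$ by at most $\eta$ and $2\eta$ in operator norm. They produce a matrix $U^\circ$ with orthonormal columns and the same columns $e_i$.

Let $A^\circ$ be the matrix $Y$ with $U^\circ$ in place of $U$. Its spectrum lies in $[m',M']$, its inverse has $i$th diagonal entry $v(\theta_i)$ for $i\le s$, and $\|A-A^\circ\|\le C\eta$. So for small $\eta$, on $\mathcal E$, the matrix $A$ satisfies Assumption 1.3 and
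$$|\Sigma_{ii}-v(\theta_i)|\le C\eta\qquad(i\le s).\tag{11}$$

*Step 2: a consequence of accuracy.* Let $t_i\in[0,R]$ be the value of $\ell$ at the law of the $i$th output coordinate $X_i$ given $A$. Define
$$\Gamma^2=\frac1s\sum_i\mathbf E\big(t_i-\sqrt{v(\theta_i)}\big)^2.$$
On $\mathcal E$, the bounds (1), (7) and (11) give
$$\Big(\frac1s\sum_i\big(t_i-\sqrt{v(\theta_i)}\big)^2\Big)^{1/2}\le\epsilon\Big(\frac1s\sum_iv(\theta_i)\Big)^{1/2}+C\eta.$$
Off $\mathcal E$ the left side is at most $R$. Since $\chi_0\tau_0^2+\chi_1\tau_1^2=\tau_0\tau_1$, we obtain
$$\Gamma\le\epsilon\sqrt{\tau_0\tau_1+\eta\kappa}+C\eta.\tag{12}$$

*Step 3: a consequence of the small budget.* For $\iota=0,1$, let $\bar t_{i\iota}\ge0$ be given by
$$\bar t_{i\iota}^{\,2}=\mathbf E[t_i^2\mid\theta_i=\iota]=\mathbf E[\min(X_i^2,R^2)\mid\theta_i=\iota].$$
By Lemma B.5, for small $c$,
$$\frac1s\sum_i(\bar t_{i0}-\bar t_{i1})^2\le\frac1s\sum_i\big|\bar t_{i0}^{\,2}-\bar t_{i1}^{\,2}\big|\le\frac{CR^2c^{k/2}}{\eta^{k+2}}\le\eta^2.$$
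The reverse triangle inequality in $L_2$ gives
$$\Gamma^2\ge\frac{1-\eta}s\sum_i\Big[\chi_0(\bar t_{i0}-\tau_0)^2+\chi_1(\bar t_{i1}-\tau_1)^2\Big].$$
For every real $t$,
$$\chi_0(t-\tau_0)^2+\chi_1(t-\tau_1)^2\ge\chi_0\chi_1(\tau_0-\tau_1)^2=\epsilon_0^2\,\tau_0\tau_1.$$
Replacing $\bar t_{i1}$ by $\bar t_{i0}$ and using the triangle inequality, we conclude that
$$\Gamma\ge\sqrt{1-\eta}\,\big(\epsilon_0\sqrt{\tau_0\tau_1}-\eta\big).$$
Since $\epsilon<\epsilon_0$, this contradicts (12) when $\eta$ is small. ∎

**Proof of Corollary 2.3.** Take $s=1$. For the upper bound, return $\max(\hat P(1),0)^{1/2}$. By (4), $\sqrt P$ is within a factor $1\pm\rho^{k+2}$ of $\sqrt\Sigma$. Lemma B.1 and Chebyshev's inequality control the remaining error when $K$ is large.

For the lower bound, use the instance (9). Since $\epsilon<\epsilon_0$, we have $(1+\epsilon)\tau_1<(1-\epsilon)\tau_0$. Let $\phi_1$ indicate that the estimate exceeds the midpoint of these two numbers. By (11), for small $\eta$ and large $d$, its conditional expectations given $\theta_1=0$ and $\theta_1=1$ differ by at least $1/3-2\Pr(\mathcal E^c)\ge1/4$. If $n\le d$, Lemma B.5 now gives $n=\Omega(d^{1-1/k})$. If $n>d$ there is nothing to prove. ∎

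## C Proofs for Section 3

**Proof of Theorem 3.1.** Choose $m<m'<M'<M$ so that the value $\rho'$ corresponding to $M'/m'$ exceeds $\epsilon$. In this section, put $\tau_0=(m')^{-1/2}$ and $\tau_1=(M')^{-1/2}$. Then $\tau_0-\tau_1=\rho'(\tau_0+\tau_1)$. Write $x=(x_S,y)$ with $y\in\mathbb R^{d'}$ and $d'=d-s\ge d/2$. As before, taking $c$ small makes $d$ large. We may assume $n\le d'$.

*Step 1: a Gaussian instance.* Let $G$ now have dimension $d'$, and set
$$W=\frac G{\sqrt{d'}},\qquad B=c_1I+c_2W,\qquad c_1=\frac{M'+m'}2,\qquad c_2=\frac{M'-m'}4.$$
For large $d$, the event
$$\mathcal E=\big\{\|W\|\le2,\ \ |\operatorname{tr}W|\le\sqrt d,\ \ \|W\|_F^2\ge d/5\big\}$$
has probability at least $1/2$. On this event $m'I\preceq B\preceq M'I$. Let
$$f_0(x)=\frac{m'}2\|x_S\|^2+\frac12y^\top By,\qquad\pi_0\propto e^{-f_0}.$$
Put $a=c_2/(20c_1)$. On $\mathcal E$, for large $d$,
$$\mathbf E_{\pi_0}[y^\top Wy]=\frac{\operatorname{tr}W-c_2\operatorname{tr}(W^2B^{-1})}{c_1}\le-3ad,\qquad\mathbf E_{\pi_0}\|y\|^2\le\kappa d.\tag{13}$$

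*Step 2: a gated instance.* Fix smooth functions $\psi_1,\psi_2$ with values in $[0,1]$. Let $\psi_1$ equal 1 on $(-\infty,-2a]$ and 0 on $[-a,\infty)$. Let $\psi_2$ equal 1 on $(-\infty,2\kappa]$ and 0 on $[3\kappa,\infty)$. Define
$$\psi(y)=\psi_1(y^\top Wy/d)\,\psi_2(\|y\|^2/d).$$
On $\mathcal E$ we have $\|\nabla\psi\|\le C/\sqrt d$ and $\|\nabla^2\psi\|\le C/d$.

With $\omega=(m'-m)/2$, define on $\mathbb R^s$
$$H(u)=\int_0^{\|u\|}\min\big\{t,\ (1-\omega(t-1))_+\big\}\,dt.$$
This function equals $\|u\|^2/2$ on the unit ball. It satisfies $0\le H(u)\le\min(\|u\|^2/2,C)$ and $\|\nabla H\|\le1$. Its gradient is Lipschitz, with $-\omega I\preceq\nabla^2H\preceq I$ almost everywhere. For a constant $\delta>0$, let
$$f_1(x)=f_0(x)+(M'-m')\,\psi(y)\,\delta^2d\;H\Big(\frac{x_S}{\delta\sqrt d}\Big).$$

On $\mathcal E$, the Hessian of $f_1$ has the following blocks:

- the $x_S$ block lies between $(m'-\omega)I$ and $M'I$;
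- the $y$ block is within $C\delta^2$ of $B$;
- the mixed block has norm at most $C\delta$.

Fix $\delta$ so small that the Hessian lies between $mI$ and $MI$. Since $f_1$ is even, it then satisfies Assumption 1.1.

*Step 3: the gated target is nearly Gaussian.* Let $\tilde f=f_0+\frac12(M'-m')\|x_S\|^2$, and let $\pi_1$ and $\tilde\pi$ be the laws with potentials $f_1$ and $\tilde f$. We have $f_0\le f_1\le\tilde f$ everywhere. Also $f_1=\tilde f$ on the set
$$\mathcal K=\big\{\psi(y)=1,\ \|x_S\|\le\delta\sqrt d\big\}.$$
By (13) and Bernstein's inequality for Gaussian quadratic forms, $\pi_0(\mathcal K^c)\le3e^{-c_3d}$ whenever $s\le\delta^2d/(2\kappa)$, with $c_3=c_3(\kappa,\epsilon)>0$. Moreover,
$$0\le e^{-f_1}-e^{-\tilde f}\le e^{-f_0}\mathbf 1_{\mathcal K^c},\qquad\int e^{-f_0}\le\kappa^{s/2}\int e^{-\tilde f}.$$
It follows that, for $i\le s$,
$$\mathrm{TV}(\pi_1,\tilde\pi)\le\kappa^{s/2}\pi_0(\mathcal K^c),\qquad\mathbf E_{\pi_1}x_i^2\le\tau_1^2+\kappa^{s/2}\sqrt{3\kappa^2\,\pi_0(\mathcal K^c)}.\tag{14}$$
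For $s\le cd$ with $c$ small, both error terms are at most $e^{-c_3d/4}$. This gives the total variation promise in the theorem.

*Step 4: the algorithm does not find the gate.* Run the algorithm on $f_0$. Each evaluation is a linear measurement of $G$. As in Section B.2, the projection of $G$ onto the span of $n$ adaptive measurements has expected squared Frobenius norm at most $n$. A query with $\psi(y)>0$ satisfies
$$|\langle G,yy^\top\rangle|\ge ad\sqrt{d'}\ge\frac a{3\kappa}\sqrt{d'}\;\|yy^\top\|_F.$$
By Markov's inequality, the probability that any such query is made is at most $Cn/d$.

Hence there is a fixed $W$ in $\mathcal E$ for which this probability, over the seed alone, is at most $2Cn/d$. When no such query is made, the runs on $f_0$ and $f_1$ coincide. For this $W$, the two output laws are within total variation distance $2Cn/d$.

*Step 5: conclusion.* Put $\eta=(\rho'-\epsilon)(\tau_0+\tau_1)/8$, and take $R$ and $\ell$ from Section A. Let $t_{i\iota}$ be the value of $\ell$ at the law of the $i$th output coordinate on $f_\iota$. For large $d$, the bounds (1), (7) and (14) give
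$$\Big(\frac1s\sum_i(t_{i\iota}-\tau_\iota)^2\Big)^{1/2}\le\epsilon\tau_\iota+2\eta\qquad(\iota=0,1).$$
Step 4 gives $|t_{i0}-t_{i1}|\le R\sqrt{2Cn/d}$. By the triangle inequality,
$$\rho'(\tau_0+\tau_1)\le\epsilon(\tau_0+\tau_1)+4\eta+R\sqrt{2Cn/d}.$$
Therefore $n\ge8\eta^2d/(CR^2)$. ∎
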